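\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\opt}{\msf{opt}}
\newcommand{\bin}{\msf{bin}}
\newcommand{\Get}{\msf{Get}}
\newcommand{\acc}{\msf{acc}}
\newcommand{\tp}{\msf{tp}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\at}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\lF}{\mathbf{F}}
\DeclareMathOperator{\lG}{\mathbf{G}}
\DeclareMathOperator{\lU}{\mathbf{U}}
\DeclareMathOperator{\lX}{\mathbf{X}}
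\DeclareMathOperator{\lR}{\mathbf{R}}
\DeclareMathOperator{\lW}{\mathbf{W}}
\DeclareMathOperator{\lM}{\mathbf{M}}
\DeclareMathOperator{\lA}{\mathbf{A}}
\DeclareMathOperator{\lE}{\mathbf{E}}

\title{Learning Temporal Properties Requires Exhaustive Search,\\ Even Approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Requirements on the behavior of a system over time are commonly written in Linear Temporal Logic (LTL)~\cite{Pnueli} or in Computation Tree Logic (CTL)~\cite{CE}. Examples of good and bad behavior are often easier to obtain than the requirements themselves. This leads to the \emph{learning problem}: given positive examples, negative examples and a bound $B$, decide whether some formula with at most $B$ sub-formulae accepts the former and rejects the latter. Existing tools search the space of formulae, either through a SAT solver~\cite{NG} or by enumeration~\cite{RRFN,VFB}. Over a fixed set of propositions, this space has $2^{(1+o(1))B\log B}$ elements. One may hope to be much faster than exhaustive search, at least if one settles for a formula that is larger than necessary.

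The known lower bounds leave room for this hope. Bordais, Neider and Roy~\cite{BNR23} proved that LTL learning and CTL learning are $\msf{NP}$-hard, and later treated every non-empty set of binary operators~\cite{BNR25}. Their reductions for LTL concern the exact problem and use an unbounded number of propositions. Fijalkow and Lagarde~\cite{FL} and Mascle, Fijalkow and Lagarde~\cite{MFL} studied negation-free fragments of LTL without the Until operator, measuring a formula by its syntax tree. They obtained $\msf{NP}$-hardness over fixed alphabets and, for some fragments, hardness of approximation within a constant factor, or a logarithmic one if the alphabet is unbounded. In branching time, Martens and Groote~\cite{MG} proved that finding a smallest Hennessy--Milner formula distinguishing two states is $\msf{NP}$-hard.

In this paper, we determine the optimal exponent in the running time of both learning problems under the Strong Exponential Time Hypothesis (SETH), and we show that approximation does not lower it. All our instances use \emph{a single proposition}, and formulae may use all the operators of~\cite{BNR23}. Let $N$ be the total size of the examples and let $\varepsilon>0$.
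\begin{itemize}
\item For LTL, under randomized SETH, no algorithm running in time $2^{(1-\varepsilon)B\log B}N^{O(1)}$ distinguishes the instances having a separating formula of size $B$ from those having none of size $2^{o(B\log B)}$ (Theorem~\ref{thm:ltl}). Under the weaker randomized Exponential Time Hypothesis (ETH), the same holds with some positive constant in place of $1-\varepsilon$.
\item For CTL, the same bounds hold under the deterministic hypotheses, with only one positive and one negative example. Moreover, approximating the least size of a separating formula within a factor $N^{1-\varepsilon}$ is $\msf{NP}$-hard (Theorem~\ref{thm:ctl}).
\end{itemize}
The constant $1$ is optimal in both places. The exact problems can be solved in time $2^{(1+o(1))B\log B}N^{O(1)}$, and for CTL a factor $O(N)$ is achievable in polynomial time.

Lower bounds of a similar flavor are known for other representations. Pitt and Warmuth~\cite{PW} ruled out polynomial approximations for finite automata. Ilango~\cite{Ilango} proved under ETH a bound of the form $2^{\Omega(B\log B)}$ for the exact minimization of circuits computing a partial function. Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS} obtained quasi-polynomial bounds, with large gaps, for monotone circuits.

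For LTL, we start from an idea of Hirahara~\cite{Hirahara}: the label of an example is split into shares, and the shares are encrypted under random keys, which a separating formula has to contain. In our reduction, the keys are attached to partial valuations of a $\msf{SAT}$ instance. Following Marx~\cite{Marx}, we use hashing to make even a large set of keys useless when the instance is unsatisfiable. The difficulty is that each key is then used exponentially many times in each example, whereas a tight exponent requires the keys to be much shorter than the valuation. We overcome it by observing that an LTL-formula reads a word in one pass with bounded memory. We can therefore hide each share in a long random table, as in Maurer's bounded-storage model~\cite{Maurer}. The proof for CTL is independent and elementary. It repeats a clause-checking gadget, similar to that of~\cite{MG}, on many levels. A satisfying valuation tells the top level from the others with one $\lE\lG$ operator, and without such a valuation this takes a large nesting depth.

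\section{LTL and CTL learning}

We use the setting of~\cite{BNR23}, restricted to a single proposition $p$. Our lower bounds thus also apply when the set of propositions is part of the input. Logarithms are in base $2$, and $[n]:=\{1,\ldots,n\}$.

\subsection{LTL: syntax and semantics}

\paragraph{Syntax.}
LTL-formulae are built from $p$ with the unary operators $\neg,\lX,\lF,\lG$ and the binary operators $\wedge,\vee,\Rightarrow,\Leftrightarrow,\lU,\lR,\lW,\lM$. The \emph{size} of a formula is the number of its distinct sub-formulae.

\paragraph{Semantics.}
Let $w$ be an infinite word over $\{\emptyset,\{p\}\}$, and let $w[i{:}]$ be its suffix from position $i\geq 0$. We have $w\models p$ if $w$ starts with $\{p\}$, and $w\models\lX\varphi$ if $w[1{:}]\models\varphi$. We have $w\models\lF\varphi$ (resp. $w\models\lG\varphi$) if some (resp. every) suffix of $w$ satisfies $\varphi$. We have $w\models\varphi\lU\psi$ if, for some $i$, $w[i{:}]\models\psi$ and $w[j{:}]\models\varphi$ for all $j<i$. The Boolean operators have their usual meaning, and
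\[
\varphi\lR\psi\equiv\neg(\neg\varphi\lU\neg\psi),\qquad
\varphi\lW\psi\equiv(\varphi\lU\psi)\vee\lG\varphi,\qquad
\varphi\lM\psi\equiv(\varphi\lR\psi)\wedge\lF\varphi .
\]
An \emph{example} for LTL is a word $u\cdot v^\omega$. Its size is $|u|+|v|$.

\subsection{CTL: syntax and semantics}

\paragraph{Syntax.}
CTL-formulae are built in the same way, except that each temporal operator is preceded by a quantifier $\lE$ or $\lA$. The two count as a single operator, and the size is again the number of distinct sub-formulae.

\paragraph{Semantics.}
An \emph{example} for CTL is a Kripke structure: a finite directed graph in which every state has a successor, with a set of initial states and a set of states where $p$ holds. Formulae are evaluated at states, and $\lE$ (resp. $\lA$) requires the temporal operator to hold along some (resp. every) infinite path from the state. A structure satisfies a formula if all its initial states do. Its size is its number of states. Our results are unchanged if the transitions are counted as well.

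\subsection{Decision problems}

A \emph{sample} is a pair $(\mathcal P,\mathcal N)$ of finite sets of examples, and $N$ denotes the sum of their sizes. A formula \emph{separates} the sample if it holds on all of $\mathcal P$ and on none of $\mathcal N$. We write $\opt$ for the least size of a separating formula, with $\opt=\infty$ if there is none.

\begin{definition}
Let $\msf L\in\{\LTL,\CTL\}$ and let $G$ be a function of $B$ and $N$. The problem $\msf L_{\msf{Learn}}[G]$ is the following.
\begin{itemize}
\item Input: a sample for $\msf L$ and an integer $B\geq1$ in unary.
\item Output: yes if $\opt\leq B$, and no if $\opt>\max(B,G)$. Otherwise, both answers are allowed.
\end{itemize}
The exact problem $\msf L_{\msf{Learn}}$ is the case $G=B$. An algorithm \emph{has exponent} $\theta\geq0$ if it runs in time $O(2^{\theta B\log B}(N+B)^c)$ for some constant $c$.
\end{definition}

Let $r$-$\msf{SAT}$ be the satisfiability problem for CNF formulae with $n$ variables, at most $r$ literals per clause, and no repeated clause. ETH states that, for some $\varepsilon>0$, $3$-$\msf{SAT}$ cannot be solved in time $O(2^{\varepsilon n})$. SETH states that, for every $\varepsilon>0$, there is an $r$ such that $r$-$\msf{SAT}$ cannot be solved in time $O(2^{(1-\varepsilon)n})$~\cite{IP}. Their randomized versions also exclude randomized algorithms, which for us always have error probability at most $1/3$.

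We first record the cost of exhaustive search.

\begin{proposition}\label{prop:count}
In either logic, there are at most $(500B)^B$ formulae of size at most $B$. The problems $\LTL_{\msf{Learn}}$ and $\CTL_{\msf{Learn}}$ can be solved in time $2^{B\log B+O(B)}N^{O(1)}$, hence with any exponent $\theta>1$.
\end{proposition}
\begin{proof}
Write a formula of size $b\leq B$ in prefix notation, replacing each repeated occurrence of a sub-formula by a pointer to the first one. The distinct sub-formulae have at most $2(b-1)$ operands in total, of which $b-1$ are first occurrences. So there are fewer than $B$ pointers. The formula is thus described by $B$ numbers in $[B]$ and a string of length $2B$ over $22$ symbols: at most $19$ operators, $p$, a pointer mark and a blank. This gives $22^{2B}B^B\leq(500B)^B$ descriptions. We can enumerate them and evaluate each on the sample in polynomial time, one sub-formula after the other.
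\end{proof}

Conversely, a formula of size $B$ can store about $B\log B$ bits. Both reductions rely on this fact. For a string of length $n$ and an index $i\in[n]$, we let $\bin(i)$ be the binary expansion of $i-1$ on $\lceil\log n\rceil$ bits.

\begin{lemma}\label{lem:get}
There is a function $\Lambda(n)=(1+o(1))\,n/\log n$ such that, for each $z\in\bits^n$, some propositional formula $\Get_z$ with $\lceil\log n\rceil$ variables and size at most $\Lambda(n)$ satisfies $\Get_z(\bin(i))=z_i$ for all $i\in[n]$.
\end{lemma}
\begin{proof}
By Lupanov's theorem~\cite{Lupanov}, every Boolean function of $j$ variables has a circuit with $(1+o(1))2^j/j$ gates among $\neg$ and binary $\wedge,\vee$. Let $\ell:=\lceil\log n\rceil$ and $j:=\ell-\lceil\log\ell\rceil$, so that $2^j=o(n)$ and $j\sim\log n$. Cut $z$ into $\lceil n/2^j\rceil\leq2\ell$ pieces of length $2^j$, padding the last one. Each piece is a function of the last $j$ bits of $\bin(i)$, and these functions need $(1+o(1))(n+2^j)/j$ gates in total. Selecting the piece named by the other bits takes $O(\ell^2)$ gates. Unfolding the circuit gives a formula with at most one distinct sub-formula per gate or input.
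\end{proof}

\section{LTL learning requires exhaustive search}

This section is devoted to our main result.

\begin{theorem}\label{thm:ltl}
Let $g(B)=o(B\log B)$. If $\LTL_{\msf{Learn}}[2^{g(B)}]$ has a randomized algorithm with exponent $\theta$, then for all $r$ and all $\theta'>\theta$, $r$-$\msf{SAT}$ has a randomized algorithm running in time $O(2^{\theta'n})$.

In particular, randomized SETH excludes every exponent $\theta<1$, and randomized ETH excludes some exponent $\theta>0$.
\end{theorem}

It is convenient to reduce from a system with few variables over a large domain. Until the proof of the theorem, we fix a \emph{constraint system} $\Psi$ with $t\geq 1$ variables over $D:=\bits^d$ and $k\geq1$ constraints. Constraint $j$ consists of a scope $I_j\subseteq[t]$ with $1\leq|I_j|\leq r$ and a set $V_j\subseteq D^{I_j}$ of allowed \emph{tuples}. A \emph{solution} is an $x\in D^t$ whose restriction to $I_j$ lies in $V_j$ for every $j$. We let $V$ be the disjoint union of the $V_j$. The numbers $t$ and $k$ are constants, on which the $O(\cdot)$ notation may depend.

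The reduction has a parameter $s\geq16kt$, a power of two, which is the formula size that we want to exclude. We set
\[
q:=s^2,\qquad A:=s^{17t},\qquad\lambda:=\log A,\qquad\nu:=td+k\lambda,\qquad\ell:=\lceil\log\nu\rceil .
\]
An \emph{address} is an element of $\bits^\lambda$. A \emph{key} is an element of $\Gamma:=\bits^\lambda\times\bits$, that is, an address and a masking bit.

We describe the examples over the alphabet $\Sigma:=\{0,1,@,\dashv,\square,\#_1,\ldots,\#_k\}$. Let $L:=k+7$. The $i$-th letter of $\Sigma$ is encoded by the word $\emptyset\,\{p\}^i\,\emptyset^{L-1-i}$ of length $L$. A finite word over $\Sigma$ is encoded letter by letter and followed by $\emptyset^\omega$.

The intended formula stores a string $z\in\bits^\nu$, made of $t$ \emph{value fields} of $d$ bits followed by $k$ \emph{address fields} of $\lambda$ bits. A \emph{record} is a word $@\,\bin(i)\,c$ with $i\in[\nu]$ and $c\in\bits$. It \emph{agrees} with $z$ if $z_i=c$. For $v\in V_j$ and an address $\alpha$, let $R(v,\alpha)$ be the concatenation, by increasing $i$, of the records stating that the value fields indexed by $I_j$ contain $v$ and that the $j$-th address field contains $\alpha$.

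\begin{definition}\label{def:red}
Given keys $\kappa=(a_v,e_v)_{v\in V}\in\Gamma^V$, the distribution $\mathcal D_\kappa$ produces a pair $(w,b)$ as follows, with fresh randomness for each draw.
\begin{enumerate}
\item Draw a uniform bit $b$ and a uniform function $h\colon D\to[s^6]$. For $y\in[s^6]^t$ and $j\in[k]$, let
\[
V_j(y):=\{v\in V_j\mid h(v_i)=y_i\text{ for all }i\in I_j\}.
\]
\item For each $y$, draw \emph{shares} $\beta_{y,1},\ldots,\beta_{y,k}\in\bits$ uniformly subject to $\beta_{y,1}\oplus\cdots\oplus\beta_{y,k}=b$.
\item For all $y$, $j$ and $v\in V_j(y)$, draw a uniform \emph{table} $U_{y,v}\colon\bits^\lambda\to\bits$.
\item In each of these tables, overwrite $U_{y,v}(a_v)$ with $\beta_{y,j}\oplus e_v$.
\item The \emph{segment} $(y,j)$ lists, for all $v\in V_j(y)$ and all addresses $\alpha$, the \emph{entry}
\[
\#_j\ \ U_{y,v}(\alpha)\ \ R(v,\alpha)\ \dashv .
\]
The \emph{block} $y$ is the letter $\square$ followed by the segments $(y,1),\ldots,(y,k)$. The word $w$ encodes the list of all blocks. Entries are ordered lexicographically by $(v,\alpha)$, and blocks by $y$.
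\end{enumerate}
The random sample $\msf{In}_{\Psi,s}$ is obtained by drawing one uniform $\kappa\in\Gamma^V$, and then $3q$ independent pairs $(w,b)$ from $\mathcal D_\kappa$. The word $w$ is put in $\mathcal P$ if $b=1$, and in $\mathcal N$ if $b=0$.
\end{definition}

The following small case shows the role of $h$.

\begin{example}
Take $D=\bits$ and the constraints $x_1\neq x_2$, $x_2\neq x_3$ and $x_1=x_3$. The solution $(0,1,0)$ has one tuple per constraint. Whatever $h$ is, these three tuples have tables in the block $(h(0),h(1),h(0))$. Their keys reveal the three shares of that block, hence $b$.

Now replace the last constraint by $x_1\neq x_3$, so that there is no solution. If $h(0)\neq h(1)$, every block has an empty segment, so one of its shares is missing. In the actual reduction $D$ is too large for $h$ to be injective. It will be enough that $h$ is injective on the values of the tuples whose keys a formula knows.
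\end{example}

A word has $s^{6t}$ blocks, a block has at most $k2^{rd}A$ entries, and an entry has length $O(\nu\ell)$. Hence the sample has size
\begin{equation}\label{eq:size}
N=O(s^{25t}\,2^{rd}\,\nu^2).
\end{equation}
It can be generated in time polynomial in this bound, with a degree that does not depend on $t$ or $k$.

\subsection{The easy direction}

A solution, together with the keys of its $k$ tuples, is enough to read the label of every example.

\begin{lemma}\label{lem:easy}
If $\Psi$ has a solution, then every outcome of $\msf{In}_{\Psi,s}$ satisfies $\opt\leq\Lambda(\nu)+O(\ell)$.
\end{lemma}
\begin{proof}
Let $x$ be a solution and $v^j\in V_j$ its restriction to $I_j$. Let $z:=x_1\cdots x_t\,a_{v^1}\cdots a_{v^k}$.

If $c$ is the $i$-th letter of $\Sigma$, let $\at c:=\neg p\wedge\lX p\wedge\cdots\wedge\lX^ip\wedge\lX^{i+1}\neg p$. This formula holds exactly at the positions where the code of a letter $c$ begins. Define
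\begin{align*}
\msf{bit}_i&:=\lX^{Li}\at1\qquad(1\leq i\leq\ell+1),\\
\msf{ok}&:=\Get_z(\msf{bit}_1,\ldots,\msf{bit}_\ell)\Leftrightarrow\msf{bit}_{\ell+1},\\
\msf{match}&:=(\at{@}\Rightarrow\msf{ok})\lU\at{\dashv},\\
\msf{has}_j&:=\lX\bigl(\neg\at\square\lU(\at{\#_j}\wedge\msf{match})\bigr),\\
\msf{one}_j&:=\lX\bigl(\neg\at\square\lU(\at{\#_j}\wedge\msf{match}\wedge\msf{bit}_1)\bigr),\\
\varphi&:=\lF\Bigl(\at\square\wedge\bigwedge_{j=1}^k\msf{has}_j\wedge\bigoplus_{j=1}^k(\msf{one}_j\oplus e_{v^j})\Bigr).
\end{align*}
Here $\psi\oplus\psi'$ abbreviates $\neg(\psi\Leftrightarrow\psi')$, while $\psi\oplus0$ is $\psi$ and $\psi\oplus1$ is $\neg\psi$. The formulae $\msf{bit}_i$ have $O(\ell)$ sub-formulae altogether, and there is a single instance of $\Get_z$. So $\varphi$ has size at most $\Lambda(\nu)+O(\ell)$.

At the beginning of a record, $\msf{ok}$ holds if and only if the record agrees with $z$. At the beginning of the entry of $v\in V_j$ and $\alpha$, $\msf{match}$ holds if and only if all records of $R(v,\alpha)$ agree with $z$, that is, $v=v^j$ and $\alpha=a_{v^j}$. Therefore, at the beginning of block $y$, $\msf{has}_j$ holds if and only if $v^j\in V_j(y)$. In that case, the truth value of $\msf{one}_j$ is $U_{y,v^j}(a_{v^j})=\beta_{y,j}\oplus e_{v^j}$.

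Hence, in any block where all the $\msf{has}_j$ hold, the last conjunct in $\varphi$ has value $b$. The block $(h(x_1),\ldots,h(x_t))$ is such a block. So $w\models\varphi$ if and only if $b=1$.
\end{proof}

\subsection{The hard direction}

We turn to the converse.

\begin{lemma}\label{lem:hard}
If $\Psi$ has no solution, then $\msf{In}_{\Psi,s}$ satisfies $\opt>s$ with probability at least $3/4$.
\end{lemma}

For a distribution $\mathcal D$ of pairs $(w,b)$, let $\acc(\varphi,\mathcal D)$ be the probability that the truth value of $\varphi$ on $w$ is $b$. For $S\subseteq V$ and $\sigma\in\Gamma^S$, define $\mathcal D_\sigma$ as in Definition~\ref{def:red}, but with step~4 performed only for the tuples $v\in S$. We begin with the simple case where few keys are used.

\begin{lemma}\label{lem:few}
Assume that $\Psi$ has no solution. If $|S|\leq q$ and $\sigma\in\Gamma^S$, then $\acc(\varphi,\mathcal D_\sigma)\leq5/8$ for every formula $\varphi$.
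\end{lemma}
\begin{proof}
At most $tq$ elements of $D$ occur in the tuples of $S$. The probability that $h$ is not injective on them is at most $(tq)^2/s^6\leq1/8$. Fix an $h$ that is injective on them.

Suppose that, for some $y$, each $V_j(y)$ contains a tuple $v^j\in S$. For $i\in I_j\cap I_{j'}$ we have $h(v^j_i)=y_i=h(v^{j'}_i)$, so $v^j_i=v^{j'}_i$. The tuples $v^j$ then extend to a solution, which is impossible.

So, for each $y$, some $V_j(y)$ is disjoint from $S$, and the share $\beta_{y,j}$ is never used. The remaining shares are uniform and independent, whatever the value of $b$. Thus, given this $h$, the word $w$ is independent of $b$, and $\varphi$ is correct with probability $1/2$.
\end{proof}

We reduce Lemma~\ref{lem:hard} to this case in three steps.
\begin{itemize}
\item A formula of size $s$ retains only $s$ bits about any suffix of a word.
\item If a formula performs well for many choices of $\kappa$, we can fix at most $q$ keys so that the others remain well spread.
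\item Well-spread keys have almost no effect on $s$ bits computed from a segment.
\end{itemize}

\subsubsection{Small formulae have small memory}

Given a formula $\varphi$, the \emph{type} $\tp(w)$ of an infinite word $w$ is the set of sub-formulae of $\varphi$ that $w$ satisfies. If $\varphi$ has size at most $s$, there are at most $2^s$ types. The next fact is standard.

\begin{lemma}\label{lem:type}
For every finite word $u$, the type $\tp(uw)$ is determined by $u$ and $\tp(w)$.
\end{lemma}
\begin{proof}
It suffices to treat the case where $u$ is one letter. We compute the truth values on $uw$ by induction on the sub-formula $\chi$. The value of $p$ is read from $u$, that of $\lX\psi$ is read from $\tp(w)$, and the Boolean cases are immediate. For the other operators, we use
\begin{align*}
\chi&\equiv\psi\vee\lX\chi&&\text{if }\chi=\lF\psi,&
\chi&\equiv\psi_2\vee(\psi_1\wedge\lX\chi)&&\text{if }\chi\in\{\psi_1\lU\psi_2,\ \psi_1\lW\psi_2\},\\
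\chi&\equiv\psi\wedge\lX\chi&&\text{if }\chi=\lG\psi,&
\chi&\equiv\psi_2\wedge(\psi_1\vee\lX\chi)&&\text{if }\chi\in\{\psi_1\lR\psi_2,\ \psi_1\lM\psi_2\},
\end{align*}
and the fact that $uw\models\lX\chi$ if and only if $\chi\in\tp(w)$.
\end{proof}

\subsubsection{Spread sets of keys}

The \emph{density} of a set $K\subseteq\Gamma^I$ is $|K|/|\Gamma|^{|I|}$. We write the elements of $\Gamma^I$ as pairs $(a,e)$, where $a$ is the family of addresses and $e\in\bits^I$ is the family of masking bits.

\begin{definition}
A set $K\subseteq\Gamma^I$ is \emph{spread} if it has density at least $2^{-q}$ and if, for $(a,e)$ uniform in $K$, for every $W\subseteq I$ and all addresses $(\alpha_v)_{v\in W}$,
\[
\Pr[a_v=\alpha_v\text{ for all }v\in W]\leq(2/A)^{|W|}.
\]
\end{definition}

We obtain spread sets by the restriction argument used in lifting theorems~\cite{GLMWZ} and for random oracles with advice~\cite{CDGS}.

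\begin{lemma}\label{lem:spread}
Let $K\subseteq\Gamma^V$ have density at least $2^{-q}$. There are $S\subseteq V$ with $|S|\leq q$ and $\sigma\in\Gamma^S$ such that $K_\sigma:=\{\kappa'\in\Gamma^{V\setminus S}\mid\sigma\cup\kappa'\in K\}$ is spread.
\end{lemma}
\begin{proof}
Let $\delta(\sigma)$ be the density of $K_\sigma$. Choose $S$ and $\sigma$ maximizing $2^{-|S|}\delta(\sigma)$. Comparison with $S=\emptyset$ gives $2^{-|S|}\delta(\sigma)\geq2^{-q}$, so $|S|\leq q$ and $\delta(\sigma)\geq2^{-q}$.

Let $W\subseteq V\setminus S$ and $\sigma'\in\Gamma^W$. By maximality, $\delta(\sigma\cup\sigma')\leq2^{|W|}\delta(\sigma)$. Hence a uniform element of $K_\sigma$ extends $\sigma'$ with probability
\[
(2A)^{-|W|}\,\delta(\sigma\cup\sigma')/\delta(\sigma)\leq A^{-|W|}.
\]
It remains to sum over the $2^{|W|}$ choices of masking bits on $W$.
\end{proof}

\subsubsection{Hiding one share}

Let $\Delta$ denote the total variation distance between the distributions of two random variables. The bound in the next lemma does not depend on the number $|I|$ of tables. This is what allows the keys to be short, and hence what gives the optimal exponent.

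\begin{lemma}\label{lem:hide}
Let $K\subseteq\Gamma^I$ be spread, let $\beta\in\bits$, and let $U=(U_v)_{v\in I}$ be independent uniform tables. For $(a,e)\in\Gamma^I$, let $U^{a,e}$ be obtained from $U$ by overwriting $U_v(a_v)$ with $\beta\oplus e_v$ for every $v\in I$. Then, for every function $f$ taking at most $2^s$ values,
\[
\Ex_{(a,e)\in K}\ \Delta\bigl(f(U^{a,e}),f(U)\bigr)\leq2\sqrt{qs/A}.
\]
\end{lemma}

As in the one-way communication lower bound of Gavinsky et al.~\cite{GKKRW}, the tool is hypercontractivity. Let $J$ be a finite set. Every $F\colon\bits^J\to\mathbb R$ has a Fourier expansion $F(u)=\sum_{T\subseteq J}\widehat F(T)(-1)^{\sum_{i\in T}u_i}$. With norms taken for the uniform probability measure, the Bonami--Beckner inequalities~\cite[Chapters 9 and 10]{OD} state that, for all $q\geq2$ and $0\leq\rho\leq1$,
\begin{align}
\|F\|_q^2&\leq\sum_T(q-1)^{|T|}\widehat F(T)^2,\label{eq:hc1}\\
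\sum_T\rho^{|T|}\widehat F(T)^2&\leq\|F\|_{1+\rho}^2.\label{eq:hc2}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\rho:=2q/A$, and note that $2\rho s\leq1$. We view $U$ as a uniform element of $\bits^J$ with $J:=I\times\bits^\lambda$. All expectations below are over a uniform $(a,e)\in K$.

Fix a value $\tau$ taken by $f$. Let $\pi_\tau:=\Pr[f(U)=\tau]$, and let $F$ be the indicator function of $f^{-1}(\tau)$ divided by $\pi_\tau$. Then $\widehat F(\emptyset)=1$ and $\|F\|_{1+\rho}^2=\pi_\tau^{-2\rho/(1+\rho)}\leq\pi_\tau^{-2\rho}$. For $W\subseteq I$, let $T(W,a):=\{(v,a_v)\mid v\in W\}$. Averaging the expansion of $F$ over the bits that are not overwritten gives
\[
\Pr_U[f(U^{a,e})=\tau]=\pi_\tau\bigl(1+Q_{\tau,a}(e)\bigr),
\quad\text{where}\quad
Q_{\tau,a}(e):=\sum_{\emptyset\neq W\subseteq I}\widehat F(T(W,a))\,(-1)^{\sum_{v\in W}(\beta+e_v)}.
\]

We first average over the addresses. As $K$ is spread, a given $T\subseteq J$ is of the form $T(W,a)$ with probability at most $(2/A)^{|T|}$. Applying~\eqref{eq:hc1} to $Q_{\tau,a}$, and then~\eqref{eq:hc2} to $F$, we get
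\begin{equation}\label{eq:norm}
\Ex\|Q_{\tau,a}\|_q^2
\leq\Ex\sum_{W\neq\emptyset}q^{|W|}\widehat F(T(W,a))^2
\leq\sum_{T\neq\emptyset}\rho^{|T|}\widehat F(T)^2
\leq\pi_\tau^{-2\rho}-1.
\end{equation}

Next, we account for the fact that $e$ is not uniform. Let $\delta$ be the density of $K$, and let $\delta_a$ be the fraction of the vectors $e'\in\bits^I$ such that $(a,e')\in K$. Given $a$, the vector $e$ is uniform among these, so
\[
\Ex\bigl[\,|Q_{\tau,a}(e)|\bigm|a\bigr]
\leq\Ex\bigl[\,|Q_{\tau,a}(e)|^q\bigm|a\bigr]^{1/q}
\leq\delta_a^{-1/q}\|Q_{\tau,a}\|_q.
\]
Each $a$ has probability $\delta_a/(\delta A^{|I|})$, hence $\Ex[1/\delta_a]\leq1/\delta\leq2^q$. Jensen's inequality gives $\Ex[\delta_a^{-2/q}]\leq4$. By the Cauchy--Schwarz inequality and~\eqref{eq:norm},
\[
\Ex|Q_{\tau,a}(e)|\leq2\,(\pi_\tau^{-2\rho}-1)^{1/2}.
\]

Finally, we sum over the at most $2^s$ values $\tau$. Using Jensen's inequality twice more,
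\[
\Ex\Delta\bigl(f(U^{a,e}),f(U)\bigr)
=\frac12\sum_\tau\pi_\tau\Ex|Q_{\tau,a}(e)|
\leq\Bigl(\sum_\tau\pi_\tau\,(1/\pi_\tau)^{2\rho}-1\Bigr)^{1/2}
\leq(2^{2\rho s}-1)^{1/2}.
\]
Since $2^x-1\leq x$ on $[0,1]$, this is at most $\sqrt{2\rho s}=2\sqrt{qs/A}$.
\end{proof}

\subsubsection{Hiding all shares}

The same keys occur in many segments. We handle this by removing them from one segment at a time, starting from the end of the word.

\begin{lemma}\label{lem:fixed}
Assume that $\Psi$ has no solution, and let $\varphi$ have size at most $s$. Then the set $K:=\{\kappa\in\Gamma^V\mid\acc(\varphi,\mathcal D_\kappa)>3/4\}$ has density less than $2^{-q}$.
\end{lemma}
\begin{proof}
Suppose not. Take $S$ and $\sigma$ from Lemma~\ref{lem:spread}, and let $I:=V\setminus S$. Number the segments from $1$ to $ks^{6t}$, from right to left. For $\kappa'=(a,e)\in K_\sigma$, define $\mathcal H_i(\kappa')$ like $\mathcal D_{\sigma\cup\kappa'}$, except that step~4 is skipped for the tuples of $I$ in the segments $1,\ldots,i$. Thus $\mathcal H_0(\kappa')=\mathcal D_{\sigma\cup\kappa'}$ and $\mathcal H_{ks^{6t}}(\kappa')=\mathcal D_\sigma$.

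Fix $i\geq1$, and let $(y,j)$ be segment number $i$. Let $\Omega$ consist of $b$, $h$, all shares, the final tables of the segments $1,\ldots,i-1$, and the final tables of the tuples of $S$ in segment $i$. The distribution of $\Omega$ is the same in $\mathcal H_{i-1}(\kappa')$ and in $\mathcal H_i(\kappa')$, and \emph{it does not depend on} $\kappa'$.

Given $\Omega$, the type of the suffix of $w$ that starts with segment $i$ is a function $f_\Omega$ of the remaining tables of that segment. This function does not depend on $\kappa'$ either. We regard it as a function of tables $(U_v)_{v\in I}$ that ignores those with $v\notin V_j(y)$. In the notation of Lemma~\ref{lem:hide} with $\beta:=\beta_{y,j}$, the type is distributed as $f_\Omega(U^{a,e})$ in $\mathcal H_{i-1}(\kappa')$, and as $f_\Omega(U)$ in $\mathcal H_i(\kappa')$.

For fixed $\kappa'$ and $\Omega$, the prefix of $w$ before segment $i$ is independent of that segment, and has the same distribution in both cases. By Lemma~\ref{lem:type}, this prefix and the type determine whether $w\models\varphi$. Therefore
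\[
\acc(\varphi,\mathcal H_{i-1}(\kappa'))-\acc(\varphi,\mathcal H_i(\kappa'))
\leq\Ex_\Omega\,\Delta\bigl(f_\Omega(U^{a,e}),f_\Omega(U)\bigr).
\]
We average over $\kappa'\in K_\sigma$, exchange the two expectations, and apply Lemma~\ref{lem:hide} for each $\Omega$. Summing over $i$ and using Lemma~\ref{lem:few}, we obtain
\[
\Ex_{\kappa'\in K_\sigma}\acc(\varphi,\mathcal D_{\sigma\cup\kappa'})
\leq\frac58+2ks^{6t}\sqrt{qs/A}
=\frac58+2ks^{(3-5t)/2}
\leq\frac58+\frac{2k}{s}\leq\frac34.
\]
But every term of this average exceeds $3/4$, by the definition of $K$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ltl}}

A union bound completes the hard direction.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By Lemma~\ref{lem:fixed}, a fixed formula of size at most $s$ separates $\msf{In}_{\Psi,s}$ with probability at most $2^{-q}+(3/4)^{3q}\leq2^{1-q}$. By Proposition~\ref{prop:count}, there are at most $(500s)^s$ such formulae, and $(500s)^s\leq2^{q-3}$ because $s\geq16$. So the probability that one of them separates the sample is at most $1/4$.
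\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:ltl}]
Consider an algorithm with exponent $\theta$. By repetition, we may assume that its error probability is at most $1/20$. Let $t\geq r$ be a constant, to be chosen at the end, and let $\Phi$ be an instance of $r$-$\msf{SAT}$ with $n$ variables, where $n$ is large.

Split the variables into $t$ groups of $d:=\lceil n/t\rceil$, adding dummy variables if needed. For each of the $k:=\binom tr$ sets of $r$ groups, create a constraint. It allows the valuations of these groups that satisfy every clause whose variables all lie in them. The resulting system $\Psi$ has a solution if and only if $\Phi$ is satisfiable.

Let $s:=2^{\lceil n/(kt^2)\rceil}$, and let $B$ be the largest integer with $B\log B\leq(1+18/t)n$. Then
\[
\nu=(1+17/t)\,n+O(1)\qquad\text{and}\qquad B=(1+18/t+o(1))\,n/\log n .
\]
We run the algorithm on $\msf{In}_{\Psi,s}$ and $B$. If $\Phi$ is satisfiable, Lemma~\ref{lem:easy} gives $\opt\leq(1+17/t+o(1))\,n/\log n\leq B$. Otherwise, Lemma~\ref{lem:hard} gives $\opt>s$ with probability at least $3/4$, and $s\geq\max(B,2^{g(B)})$ since $g(B)=o(n)$. So we decide $\Phi$ with error probability at most $1/4+1/20<1/3$.

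The bound~\eqref{eq:size} is $O(2^{(25+r)n/t}n^2)$. Hence the whole procedure takes time
\[
O\bigl(2^{\theta(1+18/t)n+Cn/t}\bigr),
\]
where $C$ depends on $r$ and on the algorithm, but not on $t$. For $t$ large enough, this is $O(2^{\theta'n})$.
\end{proof}

\subsection{Discussion}

Let us comment on the scope of Theorem~\ref{thm:ltl}.
\begin{itemize}
\item It also applies to algorithms that, whenever $\opt\leq B$, output a separating formula of size at most $2^{g(B)}$. In the proof above, we simply test whether the output separates the sample and has size at most $s$.
\item The hard direction uses only two properties of LTL: the number of small formulae and Lemma~\ref{lem:type}. No normal form for separating formulae is needed.
\item The reduction is randomized and takes exponential time. It therefore needs a stronger hypothesis than $\msf P\neq\msf{NP}$, and it is not an $\msf{NP}$-hardness proof.
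\end{itemize}

If one only wants to exclude the running time $2^{o(B\log B)}N^{O(1)}$, it is enough to assume that cliques of a fixed size cannot be detected in a fixed polynomial time. This is a randomized and non-uniform form of $\msf{FPT}\neq\msf W[1]$.

\begin{corollary}
Let $g(B)=o(B\log B)$, and assume that $\LTL_{\msf{Learn}}[2^{g(B)}]$ has a randomized algorithm running in time $2^{o(B\log B)}N^{O(1)}$. Then there is a constant $C$ such that, for every $t\geq2$, a randomized algorithm decides in time $O(n^C)$ whether a graph with $n$ vertices has a clique of size $t$.
\end{corollary}
\begin{proof}
Let $d:=\lceil\log n\rceil$. For each pair among $t$ variables, create a constraint allowing the pairs of adjacent vertices. Let $s:=2^{\lceil d/t\rceil}$ and $B:=\lceil2\nu/\log\nu\rceil$. Then $\nu$ and $B\log B$ are both $\Theta(\log n)$, and the bound~\eqref{eq:size} is $O(n^{28})$. In particular $2^{o(B\log B)}=n^{o(1)}$, whereas $s\geq n^{1/t}$. We conclude with Lemmas~\ref{lem:easy} and~\ref{lem:hard} as before.
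\end{proof}

\section{CTL learning requires exhaustive search}

For CTL, we prove a stronger statement by a deterministic reduction.

\begin{theorem}\label{thm:ctl}
Let $0<\varepsilon<1/2$ and $g(B)=o(B\log B)$. The following hold even for samples with one positive and one negative Kripke structure.
\begin{enumerate}
\item It is $\msf{NP}$-hard to distinguish $\opt\leq N^\varepsilon$ from $\opt>N^{1-\varepsilon}$.
\item If $\CTL_{\msf{Learn}}[\max(2^{g(B)},N^{1-\varepsilon})]$ has a deterministic algorithm with exponent $\theta$, then for all $r$ and $\theta'>\theta$, $r$-$\msf{SAT}$ can be solved in deterministic time $O(2^{\theta'n})$. In particular, SETH excludes every exponent $\theta<1$, and ETH excludes some exponent $\theta>0$.
\end{enumerate}
\end{theorem}

Fix a CNF formula $\Phi$ with $n\geq2$ variables and $m\geq1$ clauses, and an integer $s\geq1$. In this section, $\ell:=\lceil\log n\rceil$ and $H:=sn+1$. We write $i^+$ for the cyclic successor of $i$ in $[n]$.

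\begin{definition}\label{def:ctl}
The structures $M^+$ and $M^-$ have the same states, labels and transitions. The \emph{main states} are the $(i,b,c,h)\in[n]\times\bits\times[m]\times\{0,\ldots,H\}$. Such a state has \emph{color} $(i,b)$ and \emph{level} $h$. The other states are the \emph{tags} $z_0,\ldots,z_{\ell+2}$. The proposition $p$ holds exactly at $z_1,\ldots,z_{\ell+2}$. The transitions are:
\begin{itemize}
\item \emph{descending} transitions $(i,b,c,h)\to(i^+,b',c',h-1)$, for $h\geq1$ and all $b',c'$;
\item \emph{horizontal} transitions $(i,b,c,h)\to(i^+,b',c,h)$, if $h=H$ or if giving variable $i^+$ the value $b'$ makes no literal of clause $c$ true;
\item $(i,b,c,h)\to z_j$, for each $j\in[\ell+2]$ such that the $j$-th bit of the string $\bin(i)\,b\,1$ is $1$;
\item $z_j\to z_{j-1}$ for $j\geq1$, and $z_0\to z_0$.
\end{itemize}
The initial state of $M^+$ is $(n,0,1,H)$, and that of $M^-$ is $(n,0,1,H-1)$. The sample is $(\{M^+\},\{M^-\})$.
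\end{definition}

Whether or not transitions are counted, we have $s\leq N=O(sn^3m^2)$. The sample can be built in time polynomial in $s$, $n$ and $m$.

\subsection{The easy direction}

Below the top level, a path that follows a satisfying valuation has to keep descending.

\begin{lemma}\label{lem:ctleasy}
If $\Phi$ is satisfiable, then $\opt\leq\Lambda(n)+O(\ell)$.
\end{lemma}
\begin{proof}
Let $x\in\bits^n$ satisfy $\Phi$. Define $\tau_1:=p\wedge\lE\lX\neg p$ and $\tau_{j+1}:=p\wedge\lE\lX\tau_j$. By induction, $\tau_j$ holds exactly at $z_j$, for $j\in[\ell+2]$. The predecessors of $z_{\ell+2}$ are the main states. Hence
\[
\chi:=\lE\lX\tau_{\ell+2}\wedge\bigl(\Get_x(\lE\lX\tau_1,\ldots,\lE\lX\tau_\ell)\Leftrightarrow\lE\lX\tau_{\ell+1}\bigr)
\]
holds exactly at the main states with a color of the form $(i,x_i)$. The formula $\varphi:=\lE\lX\lE\lG\chi$ has size at most $\Lambda(n)+O(\ell)$.

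The states $(i,x_i,1,H)$ form a cycle, which the initial state of $M^+$ enters in one step. So $M^+\models\varphi$. If $M^-\models\varphi$, there is an infinite path of states satisfying $\chi$ below level $H$. From some point on, it uses only horizontal transitions, and so keeps the same clause $c$. As it enters every color $(i,x_i)$, no literal of $c$ is true under $x$. This contradicts the choice of $x$.
\end{proof}

\subsection{The hard direction}

We now show that, without a satisfying valuation, small formulae cannot tell the high levels apart.

\begin{lemma}\label{lem:ctlhard}
If $\Phi$ is unsatisfiable, then $\opt>s$.
\end{lemma}

For two states $u,v$, we write $u\sim_hv$ if $u=v$, or if $u$ and $v$ are main states of the same color whose levels are both at least $h$. A set of states is \emph{$h$-closed} if it is a union of classes of $\sim_h$. Such sets are stable under Boolean operations, and they are $h'$-closed for all $h'\geq h$. We need two ways of building paths: one to imitate a single step, and one to imitate long paths.

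\begin{lemma}\label{lem:step}
If $u\sim_{h+1}v$ and $u\to u'$, then there is a transition $v\to v'$ with $u'\sim_hv'$.
\end{lemma}
\begin{proof}
If $u=v$ or $u'$ is a tag, take $v':=u'$. Otherwise, $u'$ is a main state of level at least $h$. Take a descending transition from $v$ to a state with the color of $u'$.
\end{proof}

\begin{lemma}\label{lem:wait}
Assume that $\Phi$ is unsatisfiable. Let $Z$ be an $h$-closed set that contains, for each $i\in[n]$, a main state with first coordinate $i$ and level at least $h$. Let $v\in Z$ be a main state of level at least $h+2$. Then:
\begin{enumerate}
\item some infinite path from $v$ stays in $Z$;
\item each main state $v^*$ of level $h$ is the end of a path from $v$ whose other states lie in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $Z$ is $h$-closed, there is an $x\in\bits^n$ such that $Z$ contains all states of level at least $h$ with a color $(i,x_i)$. Let $c$ be a clause that $x$ falsifies. From $v$, follow descending transitions through states $(i,x_i,c,\cdot)$ down to level $h+1$. By the choice of $c$, the states $(i,x_i,c,h+1)$ form a cycle of horizontal transitions. This cycle lies in $Z$, and one of its states has a descending transition to $v^*$.
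\end{proof}

These two lemmas show that one temporal operator gains at most $n$ levels. Below, we apply CTL operators directly to sets of states.

\begin{lemma}\label{lem:closed}
Assume that $\Phi$ is unsatisfiable. If $Z$ and $Z'$ are $h$-closed, then $\lE\lX Z$, $\lE\lG Z$ and $\lE(Z\lU Z')$ are $(h+n)$-closed.
\end{lemma}
\begin{proof}
For $\lE\lX Z$, this follows from Lemma~\ref{lem:step}. Let $u$ belong to one of the other two sets, and let $v\neq u$ satisfy $u\sim_{h+n}v$. Take a path $u=u_0,u_1,\ldots$ witnessing the membership of $u$, and let $j$ be its number of transitions. For $\lE\lG Z$, we have $j=\infty$ and all states lie in $Z$. For $\lE(Z\lU Z')$, we have $u_j\in Z'$ and all earlier states lie in $Z$.

Repeated use of Lemma~\ref{lem:step} gives a path $v=v_0,\ldots,v_{\min(j,n)}$ with $u_i\sim_{h+n-i}v_i$, and hence $u_i\sim_hv_i$. If $j\leq n$, this path is a witness for $v$. If $j>n$ and $u_n=v_n$, we extend it to a witness by following the path of $u$.

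In the remaining case, $j>n$ and $u_n$ is a main state of level at least $h$. Levels never increase and tags lead only to tags, so $u_0,\ldots,u_n$ are all main states of level at least $h$. They lie in $Z$, and their first coordinates cover $[n]$. Moreover, $v$ lies in $Z$ and has level at least $h+n\geq h+2$. So Lemma~\ref{lem:wait} applies, and its first item settles the case of $\lE\lG Z$.

For $\lE(Z\lU Z')$, let $u_i$ be the last main state of level at least $h$ on the path. Let $v^*$ have the color of $u_i$ and level $h$, so that $v^*\sim_hu_i$. The second item of Lemma~\ref{lem:wait} leads from $v$ to $v^*$ through $Z$. If $i=j$, then $v^*\in Z'$ and we are done. Otherwise $v^*\in Z$, and $u_{i+1}$ is a tag or a main state of level $h-1$. In both cases $u_{i+1}$ is also a successor of $v^*$, and we finish along $u_{i+1},\ldots,u_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ctlhard}]
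Lemma~\ref{lem:closed} extends to all temporal operators of CTL. For the existential ones, writing $\top$ for the set of all states, we have
\begin{align*}
\lE\lF Z&=\lE(\top\lU Z),&\lE(Z\lW Z')&=\lE(Z\lU Z')\cup\lE\lG Z,\\
\lE(Z\lM Z')&=\lE(Z'\lU(Z\cap Z')),&\lE(Z\lR Z')&=\lE(Z\lM Z')\cup\lE\lG Z'.
\end{align*}
Each universal operator is the complement of an existential one applied to the complemented arguments, the dual pairs being $(\lX,\lX)$, $(\lF,\lG)$, $(\lU,\lR)$ and $(\lW,\lM)$.

The proposition $p$ defines a $0$-closed set. By induction, a formula with at most $i$ nested temporal operators defines an $(i\cdot n)$-closed set. A formula of size at most $s$ therefore defines an $sn$-closed set. The initial states of $M^+$ and $M^-$ are related by $\sim_{sn}$, so such a formula does not separate them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctl}]
We may assume that $n$ is large. For the first item, let $s:=(nm)^{\lceil4/\varepsilon\rceil}$. The reduction runs in polynomial time, and $s\leq N\leq s(nm)^4\leq s^{1+\varepsilon}$. If $\Phi$ is satisfiable, Lemma~\ref{lem:ctleasy} gives $\opt\leq n\leq N^\varepsilon$. Otherwise, Lemma~\ref{lem:ctlhard} gives $\opt>s\geq N^{1-\varepsilon}$.

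For the second item, let $\Phi$ be an instance of $r$-$\msf{SAT}$, so that $m=O(n^r)$. Fix a rational $\eta>0$. Let $s:=2^{\lceil\eta n\rceil}$, and let $B$ be the largest integer with $B\log B\leq(1+\eta)n$. If $\Phi$ is satisfiable, then $\opt\leq B$. Otherwise, $\opt>s\geq\max(B,2^{g(B)},N^{1-\varepsilon})$. We thus decide $\Phi$ in time $O(2^{\theta(1+\eta)n+C\eta n})$, where $C$ does not depend on $\eta$. It suffices to take $\eta$ small enough.
\end{proof}

\subsection{Discussion}

As $\varepsilon$ is arbitrary, Theorem~\ref{thm:ctl} rules out every polynomial-time approximation factor $N^{1-\varepsilon}$, unless $\msf P=\msf{NP}$. A linear factor is achieved by the classical construction of distinguishing formulae from partition refinement~\cite{Cleaveland}, which we recall for completeness.

\begin{proposition}
Given a sample for CTL with $\opt<\infty$, one can compute a separating formula of size $O(N)$ in polynomial time.
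\end{proposition}
\begin{proof}
We maintain a partition of the states of all the structures, with a formula defining each class, starting from $p$ and $\neg p$. As long as there are classes defined by $\psi$ and $\psi'$ such that $\psi\wedge\lE\lX\psi'$ and $\psi\wedge\neg\lE\lX\psi'$ each hold at some state, we replace $\psi$ by these two formulae. There are fewer than $N$ steps, and each adds at most four sub-formulae.

The final partition is a bisimulation, so states in the same class satisfy the same CTL-formulae~\cite{BCG}. Output the disjunction of the formulae of the classes containing an initial state of a positive example, or $p\wedge\neg p$ if there is none. As some formula separates the sample, each negative example has an initial state outside these classes.
\end{proof}

\section{Conclusion}

With a single proposition, LTL learning and CTL learning can be solved in time $2^{(1+o(1))B\log B}N^{O(1)}$. Under SETH, randomized in the case of LTL, the leading constant in the exponent cannot be lowered, even if formulae of size $2^{o(B\log B)}$ are accepted. For CTL, we have also determined the best polynomial-time approximation factor up to $N^\varepsilon$, assuming only $\msf P\neq\msf{NP}$. We leave two questions open. The first is whether the lower bound for exact LTL learning follows from deterministic SETH. The second is to find the optimal running time when formulae are measured by their syntax trees, as in~\cite{MFL}. In that setting there are only $2^{O(B)}$ candidates, and the sharing of sub-formulae used in Lemma~\ref{lem:get} is not available.

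\end{document}
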